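# Long-Horizon Region-of-Attraction Estimation with Scenario Optimization: Margins and Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A region of attraction can be estimated by fitting a sum of squares of degree $2q$ to a converse Lyapunov function truncated after $p$ steps. This paper asks what becomes of the estimate when the horizon $p$ grows. The fit becomes asymptotically no better than a constant. Nevertheless, the estimate converges to the true region of attraction with no coupling between $p$ and $q$, and the required sample sizes do not depend on $p$. A longer horizon even improves the accuracy, by an amount that depends on the shape of the boundary. If the boundary repels at a uniform rate, the Hausdorff error is $O(p^{-1}q^{-2})$ for an analytic boundary. For a convex polygon it equals $q^{-2}\exp(-(1+o(1))\sqrt{2\log p})$, whatever the number and angles of the corners. At a reentrant corner, the horizon improves the certified accuracy by at most a power of $\log p$. The polygon law follows from an explicitly solvable Monge–Ampère obstacle problem.

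## I. Introduction

Simulation is often the only access to the region of attraction of a loop closed by a saturation, an optimizer, or a neural network. Converse theorems turn simulations into estimates: one sums the squared states along each trajectory, fits a polynomial to these sums, and takes a sublevel set. Cunis [1] gave this procedure probabilistic guarantees. His algorithm uses the truncated Lyapunov function $V_p$ of Balint et al. [2], fits it in the minimax sense, and adjusts the level on fresh samples.

The convergence theorem of [1] keeps the horizon $p$ fixed and drives the fitting error to zero. To reach the true region of attraction, however, $p$ must grow, and $V_p$ then develops a thin boundary layer. We will see that merely halving the error of a constant fit requires a degree exponential in $p$. This suggests that long horizons are harmful. Yet [1] reports good estimates with $p=250$ and degree at most eight.

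In this paper, we determine the effect of the horizon on this algorithm. The relevant quantity is the small amount by which the fit beats a constant, which we call the *margin*. A longer horizon allows the polynomial a larger range of values, and the optimization uses that range to steepen the polynomial at the boundary. We compute the resulting margin for analytic boundaries, convex polygons, and reentrant corners. For polygons we also obtain matching upper and lower bounds on the error of the estimate itself.

Section II states the problem and Section III collects the tools. Section IV proves convergence uniformly in the horizon. Section V derives the rates, and Section VI gives examples.

*Notation.* The symbols $b$ and $C$ denote positive constants that may change between occurrences and do not depend on $p$, $q$, or the data. We write $f\asymp g$ for $bg\le f\le Cg$. The area of a planar set $S$ is $|S|$. We put $\mathbf 1=(1,1)$, $n_{2q}=\binom{n+2q}{n}$, and
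$$\ell=\sqrt{\log p},$$
where $\log$ is the natural logarithm.

## II. Problem Statement

We consider the system
$$x_{k+1}=Ax_k+\phi(x_k),\qquad x_0=x\in\mathbb R^n, \tag{1}$$
and denote the region of attraction of the origin by $\mathcal R_\infty$.

**Assumption 1.** The map $\phi$ is Lipschitz with $\phi(0)=0$, the origin is locally exponentially stable, and $\mathcal R_\infty$ is bounded.

This assumption holds throughout. Fix a compact set $\mathcal D$ whose interior contains $\overline{\mathcal R_\infty}$. Fix $r>0$ such that the closed ball of radius $r$ about the origin lies in $\mathcal R_\infty$. Define
$$V_p(x)=\sum_{k=0}^p\|x_k\|_2^2,\qquad c_p=(p+1)r^2,\qquad \mathcal R_p=\{V_p<c_p\}.$$
The limit $V_\infty$ is finite and continuous on the open set $\mathcal R_\infty$ and infinite elsewhere.

**Problem 1** ([1, Sec. IV-A]). Given data $X_1\subset\mathcal R_p$ and $X_2,X_3\subset\mathcal D\setminus\mathcal R_p$, minimize $\eta$ over sums of squares $v$ of degree at most $2q$ subject to
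$$|v-V_p|\le\eta\ \text{ on }X_1,\qquad v\ge c_p-\eta\ \text{ on }X_2. \tag{2}$$
Then set $c=\inf_{X_3}v$ and return $R=\{x\in\mathcal D\mid v(x)<c\}$.

In the randomized algorithm, $X_1$ and $X_2$ each consist of $N_1$ independent samples, and $X_3$ consists of $N_2$ further samples distributed like those of $X_2$. Its output is denoted by $R_{N,q}$.

With *exact data*, $X_1=\mathcal R_p$ and $X_2=X_3=\mathcal D\setminus\mathcal R_p$. An optimizer then exists by compactness. We write $(\hat v,\hat\eta)$ for any optimizer and $\hat R$ for the resulting estimate. Of a sampled solution we use only (2) and $\eta\le\hat\eta$, so uniqueness plays no role.

**Definition 1.** The *margin* is $K_{p,q}=c_p-2\hat\eta$. The *depth* of a point and the *error* of an estimate are
$$t(x)=\operatorname{dist}(x;\mathbb R^n\setminus\mathcal R_\infty),\qquad \nu(R)=\sup_{x\in\mathcal R_\infty}\operatorname{dist}(x;R).$$

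If $R\subset\mathcal R_\infty$, then $\nu(R)$ is the Hausdorff distance between the two sets. The constant $v=c_p/2$ is feasible with $\eta=c_p/2$, so $0\le K_{p,q}\le c_p$. The margin is nondecreasing in $q$.

For the rates, we need the growth of $V_\infty$ at the boundary.

**Assumption 2.** There are $0<a_-\le a_+$ such that, on $\mathcal R_\infty$,
$$a_-\log(1/t)-C\le V_\infty\le a_+\log(1/t)+C .$$

The lower bound is automatic (Lemma 1). The upper bound holds whenever the boundary repels, in the sense that a fixed number of steps at least doubles every sufficiently small depth. We say that the boundary repels *at a uniform rate* if $a_-=a_+$.

### Objectives

1. **Convergence:** decide whether $\hat R$ approaches $\mathcal R_\infty$ when $p$ grows arbitrarily fast relative to $q$.
2. **Reliability:** find sample sizes that do not depend on $p$.
3. **Rate:** determine how the margin and the error depend on $p$ and $q$.

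### Related work

Polynomial fits to sampled converse Lyapunov functions appear in [3]. Convergent approximations of the region of attraction have been obtained by sum-of-squares programming [4] and by Koopman methods [5]. For the related data-driven estimation of invariant sets, Korda [6] bounds the volume error, and his bound decays at best like the reciprocal of the degree. Algebraic rates for moment hierarchies are given in [7]. We know of no earlier analysis of Problem 1 with a growing horizon.

A convex corner is an intersection of two halfspaces. For the intersection of two majorities, a sign-representing polynomial of logarithmic degree exists [8], and this order is optimal [9]. The construction in [10] resolves a corner to distance $\varepsilon$ with a range of values $\exp(O(\log^2(1/\varepsilon)))$. Under the sign constraints arising here, Propositions 4 and 6 show that the optimal range is $\exp((\frac12+o(1))\log^2(1/\varepsilon))$.

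Our obstruction rests on the inequality of Passare and Rullgård for amoebas [11], [12]. The coefficient signs in our construction are those of dimer characteristic polynomials [13], whose zero sets are extremal for that inequality. The Monge–Ampère obstacle problem was studied by Savin [14].

## III. Mathematical Background

### A. Truncated Lyapunov Function

**Lemma 1.** There is $C_0$ such that $V_\infty\le V_p+C_0$ on $\mathcal R_p$ for every $p$. In particular, $\mathcal R_p\subset\mathcal R_\infty$. Moreover, the lower bound in Assumption 2 holds for some $a_->0$.

*Proof.* If $x\in\mathcal R_p$, then $\|x_k\|_2<r$ for some $k\le p$. Take for $C_0$ the maximum of $V_\infty$ on the closed ball of radius $r$.

Let $\Lambda\ge2$ be a Lipschitz constant of (1). The complement of $\mathcal R_\infty$ is forward invariant, so $t(x_k)\le\Lambda^kt(x)$. As long as this bound is at most $r/2$, we have $\|x_k\|_2\ge r/2$. Summing over these steps gives $a_-=r^2/(4\log\Lambda)$. ∎

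### B. Polynomial Inequalities

We use the following classical facts about polynomials of degree at most $d\ge1$.

- **(P1)** A polynomial bounded by one on $[0,1]$ has derivative bounded by $2d^2$ there. It is bounded by $C$ on the complex discs $|s|\le4/d^2$ and $|s-\frac12|\le1/d$ [15]. On a fixed convex polygon, $\|\nabla v\|_\infty\le Cd^2\|v\|_\infty$ [16].
- **(P2)** On a fixed cube, a function with Lipschitz constant $\Lambda$ can be uniformly approximated within $C\Lambda/d$. A function that is holomorphic and bounded by $B$ on a fixed complex neighbourhood of the cube can be approximated within $CBe^{-bd}$ [15].
- **(P3)** If $G$ is bivariate and its largest coefficient has modulus $g$, then $\{y\in[-3,3]^2:|G(y)|<\theta^dg\}$ has area at most $C\theta$. This is the Remez inequality [17] combined with $g\le C^d\max_{[-3,3]^2}|G|$.
- **(P4)** If $G$ is bivariate and nonconstant, the points of $[-3,3]^2$ within distance $\rho\le1/d$ of a given level set of $G$ have area at most $Cd\rho$ [18].

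The Fejér kernel provides a polynomial that magnifies small depths.

**Lemma 2.** For $k\ge2$ there is a polynomial $\psi_k$ of degree less than $k$ such that $\psi_k\le0$ on $(-\infty,0]$ and
$$b\min\{k^2s,1\}\le\psi_k(s)\le\min\{2k^2s,1\}\qquad(0\le s\le1).$$
On any fixed complex disc, $|\psi_k|\le C^k$.

*Proof.* With $T_j$ the Chebyshev polynomials, let $\psi_k(s)=k^{-2}\sum_{i,j=1}^k(1-T_{|i-j|}(1-2s))$. The claims for negative and complex $s$ are immediate. For $0<\theta\le\pi/2$,
$$\psi_k(\sin^2\theta)=\frac2{k^2}\sum_{i,j}\sin^2((i-j)\theta)=1-\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2 .$$
These expressions give both upper bounds. The first gives the lower bound when $k\theta\le\pi/2$. Otherwise $k\sin\theta\ge\sqrt2$, and the second is at least $1/2$. ∎

### C. Ronkin Functions

For a convex function $M$ on an open convex planar set, the Monge–Ampère measure $\operatorname{MA}_M(E)$ is the area of the set of subgradients at points of $E$. It has density $\det D^2M$ where $M$ is smooth. Locally uniform convergence of convex functions implies weak convergence of these measures [19].

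The *Ronkin function* $\mathcal N_G(u)$ of a nonzero polynomial $G=\sum g_\alpha z^\alpha$ in two variables is the mean of $\log|G|$ over the torus $|z_i|=e^{u_i}$. It is convex [11]. If $G$ has degree at most $d$, Mahler's inequalities [20] give
$$\big|\mathcal N_G(u)-\max_\alpha(\log|g_\alpha|+\langle\alpha,u\rangle)\big|\le Cd. \tag{3}$$

**Lemma 3.** Let $G$ be real. If the product of the four values $G(\pm e^{u_1},\pm e^{u_2})$ is negative for all $u$ in a Borel set $E$, then $\operatorname{MA}_{\mathcal N_G}(E)\ge|E|/\pi^2$.

*Proof.* The inequality holds for every Borel subset of the amoeba of $G$, which is the set of $u$ whose torus contains a zero of $G$; see [11] or [12, Corollary 2].

Suppose $u$ is not in the amoeba. Then the number of zeros of $G(\cdot,z_2)$ in $|z_1|<e^{u_1}$ is constant on the circle $|z_2|=e^{u_2}$. For real $z_2$, its parity determines the sign of $G(e^{u_1},z_2)G(-e^{u_1},z_2)$. Hence the product of the four values is positive, and $u\notin E$. ∎

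## IV. Methodology

We first show that the margin certifies a sublevel set of $V_\infty$. We then bound the margin from below without approximating $V_p$.

### A. The Margin

Suppose that a solution of Problem 1 satisfies
$$c\ge c_p-\eta, \tag{4}$$
as it always does with exact data. At every point where $v\le V_p+\eta$, and in particular on $X_1$, we obtain
$$v-c\le V_p+2\eta-c_p\le V_\infty-K_{p,q}. \tag{5}$$
Since $K_{p,q}\le c_p$, it follows that
$$\{V_\infty<K_{p,q}\}\subset\hat R\subset\mathcal R_p. \tag{6}$$
Under Assumption 2, $\hat R$ therefore contains every point of depth greater than $Ce^{-K_{p,q}/a_+}$.

**Lemma 4.** Let $K\le c_p/2$ and $0\le B\le c_p/2$. Let $w$ be a polynomial of degree at most $q$ such that

1. $w\ge0$ at all points of $\mathcal D$ where $V_\infty\ge c_p/4$;
2. $-c_p/2\le w\le\min\{B,V_\infty-K\}$ on $\mathcal R_\infty$.

Then $K_{p,q}\ge K-2B-C_0$.

*Proof.* We may assume that $K'=K-2B-C_0$ is positive. Put
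$$\eta=(c_p-K')/2\ge c_p/4,\qquad \beta=c_p-\eta\ge c_p/2,\qquad v=(\beta+w)^2/\beta.$$
We check that this square is feasible for exact data. Where $V_\infty\ge c_p/4$, we have $v\ge\beta=c_p-\eta$. This covers $\mathcal D\setminus\mathcal R_p$ and gives $v\ge V_p-\eta$ on the corresponding part of $\mathcal R_p$. On the rest of $\mathcal R_p$, we have $v\ge0>V_p-\eta$.

Finally, $|w|\le\beta$ on $\mathcal R_p$, so Lemma 1 gives
$$v-\beta=w(2+w/\beta)\le w+2B\le V_p-K'.$$
This says that $v\le V_p+\eta$. ∎

Under Assumption 2, the first condition only requires $w\ge0$ where $t\le e^{-bp}$, provided $p$ is large.

**Proposition 1.** We have $K_{p,q}\ge a_-\log q-C$ for each $q$ and all $p\ge p_0(q)$. Under Assumption 2, the bound holds for all large $p$ and all $q\le p$.

*Proof.* The function $g=-a_-\log\max\{1,qt\}$ has Lipschitz constant $a_-q$. By (P2), there is $w$ of degree at most $q$ with $g\le w\le g+C$ on $\mathcal D$. Then $w\ge0$ where $t\le1/q$. On $\mathcal R_\infty$,
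$$-a_-\log q-C\le w\le\min\{C,\ V_\infty-a_-\log q+C\}.$$
Lemma 4 applies once $a_-\log q+C\le c_p/2$ and $V_\infty<c_p/4$ on the compact set $\{t\ge1/q\}$. Both conditions hold in the stated ranges. ∎

### B. Accuracy & Reliability

**Theorem 1.** If $\min\{p,q\}\to\infty$, then $K_{p,q}\to\infty$ and $\nu(\hat R)\to0$.

Moreover, let $\epsilon,\delta\in(0,1)$ and
$$N_2\ge\frac1\epsilon\log\frac1\delta,\qquad N_1\ge\frac{8n_{2q}}{\epsilon'}\log_2\frac{13}{\epsilon'},\qquad \epsilon'=\min\Big\{\epsilon,\frac\delta{N_2}\Big\}.$$
For any $p$ and any sampling distributions, with probability at least $1-4\delta$, condition (4) holds and
$$\operatorname P\{\bar x\in R_{N,q}\}\le\epsilon,\qquad \operatorname P\{V_\infty(\breve x)<K_{p,q},\ \breve x\notin R_{N,q}\}\le\epsilon .$$
Here $\breve x\in\mathcal R_p$ and $\bar x\in\mathcal D\setminus\mathcal R_p$ are new samples.

*Proof.* For $q\ge q_0$ and $p\ge p_0(q_0)$, Proposition 1 gives $K_{p,q}\ge K_{p,q_0}\ge a_-\log q_0-C$. Hence the margin diverges. By (6), $\hat R$ eventually contains any given finite subset of the bounded set $\mathcal R_\infty$, so $\nu(\hat R)\to0$.

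As $u$ ranges over polynomials of degree at most $2q$, the classes of sets $\{u>V_p\}$ and $\{u<c_p\}$ each have VC dimension at most $n_{2q}$ [21]. By [22, Theorem 2.1], with probability at least $1-\delta$, a sample of the stated size $N_1$ meets every member of such a class that has probability greater than $\epsilon'$. Thus, with probability at least $1-2\delta$, the sets $\{v>V_p+\eta\}$ and $\{v<c_p-\eta\}$ have probability at most $\epsilon'$ under their respective distributions.

In that event, $X_3$ avoids the second set with probability at least $1-\delta$. This gives (4), and (5) yields the bound for $\breve x$. As in [1], the bound for $\bar x$ fails with probability at most $(1-\epsilon)^{N_2}\le\delta$. ∎

## V. Convergence Analysis

From now on, Assumption 2 holds and
$$p\to\infty,\qquad \log^2p\le q\le p .$$
All estimates are uniform in this range of $q$.

We call the boundary *analytic* if $\mathcal R_\infty=\{h>0\}$ for a real-analytic $h$ on $\mathbb R^n$ whose gradient does not vanish on $\{h=0\}$. We say that $\mathcal R_\infty$ has a *reentrant corner* if, in some affine coordinates, it coincides on $[-2,2]^n$ with $\{z_1>0\}\cup\{z_2>0\}$.

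**Theorem 2.** The margin satisfies the following bounds.

(a) For every system, $a_-\log q-C\le K_{p,q}\le a_+\log(pq^2)+C$.

(b) If the boundary is analytic, then $K_{p,q}\ge a_-\log(pq^2)-C$.

(c) If $n=2$ and $\mathcal R_\infty$ is a convex polygon, then
$$a_-\big(2\log q+(1-o(1))\sqrt{2\log p}\big)\le K_{p,q}\le a_+\big(2\log q+(1+o(1))\sqrt{2\log p}\big).$$

(d) If there is a reentrant corner, then $K_{p,q}\le a_+\log q+C\log\log p$.

By (a), the fitting error is $\hat\eta=c_p/2-O(\log p)$, asymptotically that of a constant. The estimate is accurate all the same.

**Theorem 3.** Let $a_-=a_+$. If the boundary is analytic, then $\nu(\hat R)\le C/(pq^2)$. If $n=2$ and $\mathcal R_\infty$ is a convex polygon, then
$$\nu(\hat R)=q^{-2}\exp\Big(-(1+o(1))\sqrt{2\log p}\Big).$$
With uniform sampling, $N_2\ge p^{4n+1}$, and $N_1\ge N_2^2$, both statements hold for $R_{N,q}$ with probability tending to one.

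We will prove:

1. that analytic boundaries admit polynomials of the largest possible slope;
2. that Markov-type inequalities limit the margin;
3. that a convex corner can be resolved down to the scale in Theorem 3;
4. that the estimate cannot resolve it any further.

### A. Analytic Boundaries

**Proposition 2.** If the boundary is analytic, then $K_{p,q}\ge a_-\log(pq^2)-C$.

*Proof.* Normalize $h$ so that $h\le1$ on $\mathcal D$, and note that $h\asymp t$ on $\mathcal R_\infty$. The function $2-\frac12c_p\psi_k(h)$ is holomorphic and bounded by $pC^k$ on a fixed complex neighbourhood of a cube containing $\mathcal D$. Take $k=\lfloor b'q\rfloor$ with $b'>0$ small. Since $q\ge\log^2p$, (P2) provides a polynomial $w$ of degree at most $q$ that differs from this function by at most one on $\mathcal D$.

Lemma 2 gives $w\ge0$ where $t\le e^{-bp}$, and $-c_p/2\le w\le3$ on $\mathcal R_\infty$. Furthermore,
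$$V_\infty-w\ge a_-\log(1/t)+bp\min\{q^2t,1\}-C\ge a_-\log(pq^2)-C.$$
For $t\le q^{-2}$, the last step follows by minimizing over $t$. For larger $t$, it follows from $q\le p$. Now apply Lemma 4. ∎

### B. Limits on the Margin

**Proposition 3.** For all large $p$ and every $q\ge1$, we have $K_{p,q}\le a_+\log(pq^2)+C$. If there is a reentrant corner and $q\le p$, then $K_{p,q}\le a_+\log(q\log^4p)+C$.

*Proof.* Put $F=\hat v-(c_p-\hat\eta)$. Then $F\ge0$ on $\partial\mathcal R_\infty$. On $\mathcal R_p$, we have $|F|\le c_p$ and $F\le V_\infty-K_{p,q}$.

Consider a segment $x+s\xi$, $0\le s\le1$, with $x\in\partial\mathcal R_\infty$ and $t(x+s\xi)\ge bs$. Since $K_{p,q}\le c_p$, we may assume that $a_+\log(pq^2)+C<c_p$. The segment then lies in $\mathcal R_p$ for $s\ge s_0=1/(pq^2)$. By (P1), the maximum $B$ of $|F|$ on the whole segment satisfies $B\le c_p+8B/p$. Hence $B\le2c_p$ and
$$0\le F(x)\le F(x+s_0\xi)+16c_p/p\le a_+\log(pq^2)-K_{p,q}+C. \tag{7}$$
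The segment joining the origin to a nearest boundary point qualifies, which proves the first claim.

At a reentrant corner, let $\omega(s)=F(s,0,\dots,0)$ in the local coordinates. Applying (7) to segments in the direction of $z_2$ gives $|\omega|\le B'=C\log p$ on $[-1,0]$. The segment in the direction of $z_1$ gives $|\omega|\le2c_p$ on $[0,1]$. By (P1), $|\omega|\le Cp$ on the complex disc $|s|\le1/q$. The maximum principle on this disc, slit along the negative axis, yields
$$\log|\omega(s)/B'|\le C\log p\cdot\operatorname{Re}\,(qs)^{1/3}.$$
Thus $|\omega|\le C\log p$ for $|s|\le1/(q\log^3p)$. At $s=1/(q\log^4p)$, Cauchy's estimate gives $\omega(s)\ge\omega(0)-C\ge-C$. This point lies in $\mathcal R_p$, so $\omega(s)\le a_+\log(1/s)+C-K_{p,q}$. ∎

In particular, $\hat\eta\le c_p/4$ requires $q\ge e^{bp}$, as claimed in the introduction.

### C. Resolving a Convex Corner

We describe points near a corner by $|z_i|=e^{-\ell s_i}$. Both the construction and the obstruction are governed by the function
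$$U(s)=\Phi(s_1s_2),\qquad \Phi(u)=\frac1\pi\int_{\min\{u,2\}}^2\sqrt{\frac2\xi-1}\,d\xi, \tag{8}$$
on $[0,\infty)^2$. It equals one on the axes and vanishes exactly where $s_1s_2\ge2$.

For $0<u=s_1s_2<2$, we have $\Phi''>0$ and
$$\det D^2U=-\big(u\,\Phi'(u)^2\big)'=\pi^{-2}.$$
Moreover, $U$ is $C^1$ in the open quadrant, with zero gradient where $s_1s_2\ge2$. Hence $U$ is convex, and $\operatorname{MA}_U$ is $\pi^{-2}$ times area restricted to $\{U>0\}$. The boundary of this set meets the diagonal at $\sqrt2\,\mathbf 1$, which is the source of the constant in Theorem 3.

**Proposition 4.** Let $0<\lambda<\sqrt2$. For large $p$, there is a real bivariate polynomial $H$ of degree $O(\ell^2)$ such that

1. $H(z)\ge-1$ whenever $\min\{z_1,z_2\}\le1/p$;
2. $-o(p)\le H\le1$ on $[0,1]^2$;
3. $H\le-\ell^3$ on $[e^{-\lambda\ell},1]^2$.

*Proof.* Choose $0<\delta<1/4$ with $\lambda+\delta<\sqrt2$. On $(-\delta,\infty)^2$, define
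$$L(s)=(1+\varepsilon)U(s+\delta\mathbf 1)-\varepsilon(s_1+s_2+1),$$
with $\varepsilon>0$ so small that $L(0)<1$ and $L(\lambda\mathbf 1)>0$. This function is convex and strictly decreasing in each variable. On the open set $\Omega=\{s:U(s+\delta\mathbf 1)>0\}$ it is smooth, with $\det D^2L=(1+\varepsilon)^2/\pi^2$. Thus $-\nabla L$ maps $\Omega$ diffeomorphically onto an open subset of $(0,\infty)^2$.

The set
$$W=\{s\in[-\delta/2,\infty)^2: L(s)\ge-\varepsilon/2\}$$
is a compact subset of $\Omega$. Let $\Gamma\subset-\nabla L(\Omega)$ be a compact neighbourhood of $-\nabla L(W)$. Put $\Psi(\beta)=\inf_s(L(s)+\langle\beta,s\rangle)$ and
$$H_0(z)=\sum_{\alpha\in\mathbb Z^2\cap\ell\Gamma}(-1)^{\alpha_1\alpha_2+\alpha_1+\alpha_2}\,e^{\ell^2\Psi(\alpha/\ell)}z^\alpha .$$
This polynomial has degree $O(\ell)$. At $|z_i|=e^{-\ell s_i}$, the term with index $\alpha$ has modulus
$$e^{\ell^2L(s)}e^{-\ell^2E(\alpha/\ell,s)},\qquad E(\beta,s)=L(s)+\langle\beta,s\rangle-\Psi(\beta)\ge0. \tag{9}$$
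Consequently, $|H_0|\le1/2$ for $s\in[-\delta/2,\infty)^2\setminus W$. By continuity, this bound persists as a coordinate of $z$ tends to zero.

Now let $s\in W$. The function $E(\cdot,s)$ vanishes only at $-\nabla L(s)$, where its Hessian is $(D^2L(s))^{-1}$. Denote the associated quadratic form by $Q_s$, and put $\xi=-\ell\nabla L(s)$. By compactness, $\ell^2E(\alpha/\ell,s)\ge b\|\alpha-\xi\|_2^2$ for all terms. Lattice points with $\|\alpha-\xi\|_2\le\ell^{1/4}$ lie in $\ell\Gamma$ and satisfy
$$\ell^2E(\alpha/\ell,s)=\tfrac12Q_s(\alpha-\xi)+O(\ell^{-1/4}).$$
Therefore, uniformly on $W$,
$$e^{-\ell^2L(s)}H_0(z)=\sum_{(i,j)\in\mathbb Z^2}\sigma_{ij}\,e^{-Q_s((i,j)-\xi)/2}+o(1).$$
For $z$ in the quadrants $(-,-)$, $(-,+)$, $(+,-)$, and $(+,+)$, the signs $\sigma_{ij}$ are, respectively,
$$(-1)^{ij},\qquad(-1)^{(i+1)j},\qquad(-1)^{i(j+1)},\qquad-(-1)^{(i+1)(j+1)}.$$
Since $\det Q_s<\pi^2$, Lemma 5 in the appendix shows, after a shift of indices, that the first three series are positive and the last is negative. They are continuous in $(s,\xi)$ and $2\mathbb Z^2$-periodic in $\xi$, hence bounded away from zero. So for $s\in W$ we have $|H_0|\ge be^{\ell^2L(s)}$, and $H_0$ is negative exactly in the positive quadrant.

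To control large $z$, let $d=\lceil\ell^2\rceil$ and
$$H=H_0+(z_1/2)^{2d}+(z_2/2)^{2d}.$$
By (9) and $L(0)<1$, the moduli of the terms of $H_0$ at $(4,4)$ sum to $o(p)$. If $\rho=\max_i|z_i|\ge4$, then $|H_0|\le p(\rho/4)^{2d}\le(\rho/2)^{2d}$, so $H\ge0$.

If $\rho\le4$, then $s_i\ge-\delta/2$ and the preceding estimates apply. They give claims 1 and 2, because $0<z_i\le1/p$ forces $s_i\ge\ell$ and thus $s\notin W$. Claim 3 follows from $L\ge L(\lambda\mathbf 1)>0$ on $[0,\lambda]^2$. ∎

**Proposition 5.** If $\mathcal R_\infty$ is a convex polygon and $0<\lambda<\sqrt2$, then
$$K_{p,q}\ge a_-(2\log q+\lambda\ell)-C\log\ell.$$

*Proof.* Write $\mathcal R_\infty=\{h_1>0,\dots,h_J>0\}$ with affine functions $h_j$, indexed cyclically along the edges and satisfying $|h_j|\le1$ on $\mathcal D$. By compactness, there is $\theta>0$ such that every point of the polygon admits an index $i$ with $h_j\ge2\theta$ for all $j\ne i,i+1$.

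Choose a polynomial $\chi$ of degree $O(\log p)$ with $0\le\chi\le1$ on $[-1,1]$, with $\chi\le1/p$ on $[-1,\theta]$, and with $\chi\ge1/2$ on $[2\theta,1]$. A Bernstein polynomial of the step at $3\theta/2$ will do, by Hoeffding's inequality. Put $k=\lfloor q/\ell^3\rfloor$ and
$$w=J+\sum_{i=1}^JH\big(\psi_k(h_i),\psi_k(h_{i+1})\big)\prod_{j\ne i,i+1}\chi(h_j).$$
Since $q\ge\ell^4$, the degree of $w$ is at most $q$ for large $p$.

At a point of $\mathcal D$ with $t\le e^{-bp}$, some $j$ satisfies both $\psi_k(h_j)\le1/p$ and $\chi(h_j)\le1/p$. By claims 1 and 2 of Proposition 4, each summand is at least $-1$, so $w\ge0$. On $\mathcal R_\infty$, we have $-o(p)\le w\le2J$.

Let $t_0=Ck^{-2}e^{-\lambda\ell}$ with $C$ large. Where $t\ge t_0$, all $\psi_k(h_j)$ are at least $e^{-\lambda\ell}$, so $w\le J-2^{-J}\ell^3$. Where $0<t<t_0$, we have $V_\infty\ge a_-\log(1/t_0)-C$. Since $\log(1/t_0)=O(\ell^2)$, both cases give
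$$w\le V_\infty-a_-\log(1/t_0)+C.$$
Lemma 4 completes the proof. ∎

### D. Optimality at a Convex Corner

**Proposition 6.** Along a sequence $p\to\infty$, let $F=F_p$ be real bivariate polynomials such that

- **(F1)** all coefficients of $F$ have modulus at most $Cp$;
- **(F2)** every point of $[-1,1]^2\setminus(0,1]^2$ is within $3/p$ of $\{F\ge0\}$;
- **(F3)** every point of $[0,1]^2$ is within $3/p$ of $\{F\le\ell^3\}$;
- **(F4)** $F(z)\le-1$ at some $z$ with $|z_1|,|z_2|\le e^{-(\lambda-o(1))\ell}$, where $\lambda\ge\sqrt2$ is fixed.

Then $\lambda=\sqrt2$. Moreover, there is no $\mu>\sqrt2$ such that, along the sequence,

- **(F5)** every point of $[0,1]^2$ is within $e^{-\mu\ell}$ of $\{F<0\}$.

*Proof.* Write $F=\sum f_\alpha z^\alpha$. On $(0,\infty)^2$, define
$$m(s)=\max_\alpha\big(\log|f_\alpha|-\ell\langle\alpha,s\rangle\big).$$
This function is convex, nonincreasing in each variable, and at most $\ell^2+C$.

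*Step 1: a convex limit.* By (F2) at the origin and (F4), $F$ varies by at least one on a square of radius $e^{-(\lambda-o(1))\ell}$. For fixed $0<\lambda'<\lambda$, this gives
$$\tfrac12\le e^{m(\lambda'\mathbf 1)}\sum_{\alpha\ne0}e^{-(\lambda-\lambda'-o(1))\ell(\alpha_1+\alpha_2)},$$
and hence
$$m\ge b\ell\quad\text{on }(0,\lambda']^2. \tag{10}$$
The convex functions $m/\ell^2$ are bounded above, and bounded below at an interior point. Along a subsequence, they converge locally uniformly to a convex function $M\le1$. By (10) and continuity, $M(\sqrt2\,\mathbf 1)\ge0$.

*Step 2: curvature of the limit.* We claim that
$$\operatorname{MA}_M(S)\ge|S|/\pi^2 \tag{11}$$
for a closed square $S\subset(0,\infty)^2$ in each of two cases:

- (i) $m\ge b\ell$ on $S$ for all large $p$;
- (ii) (F5) holds and $S\subset(0,\mu)^2$.

Let $S'\subset(0,\infty)^2$ be a closed square containing $S$ in its interior, and let $\sigma$ be the smallest coordinate occurring in $S'$. Fix $B>0$ with $M>2-B$ on $S'$, and put $\tau=e^{-B\ell^2}$.

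Let $G$ consist of the terms of $F$ of degree at most $d=\lceil C\ell\rceil$. By (F1), for $C$ large, the moduli of the omitted terms sum to at most $\tau$ when $|z_1|,|z_2|\le e^{-\sigma\ell}$. In particular, for $s\in S'$ the term attaining $m(s)$ belongs to $G$. Thus (3) gives
$$\ell^{-2}\mathcal N_G(-\ell s)\to M(s)\quad\text{uniformly on }S'. \tag{12}$$

Divide $S$ into square cells of side between $1/(2\ell)$ and $1/\ell$. For a point $s^0$ of a cell, use the coordinates $y_i=e^{\ell s_i^0}z_i$. As $s$ ranges over the cell, the four points $(\pm e^{-\ell s_1},\pm e^{-\ell s_2})$ satisfy $1/e\le|y_i|\le e$. A set of area $\theta$ in $y$ corresponds to a fraction $O(\theta)$ of the cell. In these coordinates, the largest coefficient of $G$ has modulus $e^{m(s^0)}$.

Put $\tau'=\ell^3+\tau$ in case (i) and $\tau'=\tau$ in case (ii). We show that, for all $s\in S$ outside a set of area $o(1)$,
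$$|G(\pm e^{-\ell s_1},\pm e^{-\ell s_2})|>\tau'. \tag{13}$$
In case (ii), this follows from (P3) with $\theta=1/\ell$, because $\ell^{-d}e^{m(s^0)}>\tau$.

Case (i) needs a lower effective degree. Let $\rho=\ell^{-1/2}$. The function $\log m(s-\rho\mathbf 1)-\log m(s)$ is nonnegative on $S$. Its integral is $O(\rho\log\ell)$, since $S$ and its translate differ in area $O(\rho)$ and $b\ell\le m\le2\ell^2$ on both. Hence all but a fraction $o(1)$ of the cells contain a point $s^0$ with $m(s^0-\rho\mathbf 1)\le2m_0$, where $m_0=m(s^0)$.

For such $s^0$, the coefficients of degree $j$ in $y$ have modulus at most $e^{2m_0-j\sqrt\ell}$. The moduli of the terms of degree above $d'=\lceil4m_0/\sqrt\ell\rceil$ therefore sum to at most one on $[-3,3]^2$. Applying (P3) to the remaining terms gives, outside a set of area $O(1/\ell)$ in $y$,
$$|G|\ge\ell^{-d'}e^{m_0}-1\ge e^{m_0/2}-1>\tau' .$$
This proves (13).

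Next we determine the four signs. If $G$ is nonconstant, discard those $s$ for which one of the four points is within $\ell^{-2}$, in the coordinates $y$, of $\{G=-\tau\}$ or $\{G=\tau'\}$. By (P4), this removes area $O(1/\ell)$ from $S$. If $G$ is constant, nothing needs to be discarded.

The distances in (F2) and (F3) are $o(\ell^{-2})$ in the coordinates $y$, and so is the distance in (F5) in case (ii). It follows that $G\ge-\tau$ at the three points outside the positive quadrant and $G\le\tau'$ at the fourth. By (13), three values are positive and one is negative.

Lemma 3 now shows that the function on the left of (12) has Monge–Ampère mass at least $|S|/\pi^2-o(1)$ on $S$. Since $S$ is compact, weak convergence gives (11).

*Step 3: comparison with $U$.* For $0<\varepsilon<1$, let
$$U_\varepsilon=(1-\varepsilon)U+\varepsilon(2+s_1+s_2),\qquad O=\{M>U_\varepsilon\}.$$
Since $M\le1$, the open set $O$ has compact closure in $(0,\infty)^2$. On $O$ we have $M>0$, so case (i) applies to every closed square in $O$. Exhausting $O$, up to a null set, by disjoint closed squares gives $\operatorname{MA}_M(O)\ge|O|/\pi^2$.

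A supporting plane of $M$ at a point of $O$ exceeds $U_\varepsilon$ there and nowhere outside $O$. It can therefore be lowered until it supports $U_\varepsilon$ at a point of $O$. Thus
$$|O|/\pi^2\le\operatorname{MA}_M(O)\le\operatorname{MA}_{U_\varepsilon}(O)\le(1-\varepsilon)^2|O|/\pi^2 .$$
Hence $O$ is empty. Letting $\varepsilon\to0$ gives $M\le U$.

At $\sqrt2\,\mathbf 1$, the function $M$ now touches $U$ from below, and both $U$ and $\nabla U$ vanish. Every subgradient of $M$ there is zero, so $M\ge0$ everywhere. Consequently, $M=0$ on $(\sqrt2,\infty)^2$, where it has no Monge–Ampère mass.

If $\lambda>\sqrt2$, this contradicts (10) and case (i) of (11). If (F5) holds with $\mu>\sqrt2$, it contradicts case (ii). ∎

### E. Convergence of the Estimate

*Proof of Theorems 2 and 3.* Propositions 1–3 and 5 give all of Theorem 2 except the upper bound in (c). For the remaining claims, the boundary is analytic or $\mathcal R_\infty$ is a convex polygon.

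In the polygon case, fix a vertex $x^*$ and an invertible matrix $T$ whose columns point along the adjacent edges. Take $T$ so small that $\mathcal P=x^*+T[-1,1]^2$ lies in $\mathcal D$ and
$$t(x^*+Tz)\asymp\max\{0,\min\{z_1,z_2\}\}\quad\text{on }[-1,1]^2.$$
Call an instance of Problem 1 *dense* if

- condition (4) holds;
- every point of $\mathcal R_\infty$ is within $p^{-4}$ of $X_1$;
- in the polygon case, every point of $\mathcal P\setminus\mathcal R_\infty$ is within $p^{-4}$ of $X_3$.

For both shapes and small $\rho$, every point of $\mathcal R_\infty$ is within $C\rho$ of a point of depth at least $\rho$. Also, $\mathcal R_p\supset\{t>e^{-bp}\}$. Hence exact data are dense for large $p$.

For uniform samples, the two distance conditions require hitting $O(p^{4n})$ balls, each of probability at least $bp^{-4n}$. They fail with probability $O(p^{4n}e^{-bp})$. Theorem 1 with $\epsilon=1/2$ and $\delta=1/p$ gives (4) with probability at least $1-4/p$. It therefore suffices to treat arbitrary sequences of dense instances.

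If $a_-=a_+=a$, then (5) places every point of $X_1$ of depth greater than $Ce^{-K_{p,q}/a}$ in $R$. Therefore
$$\nu(R)\le C\big(e^{-K_{p,q}/a}+p^{-4}\big).$$
With Propositions 2 and 5, this proves both upper bounds of Theorem 3.

For a polygon, define
$$F(z)=v(x^*+q^{-2}Tz)-c .$$
We have $0\le v\le2c_p$ on $X_1$. Density and the gradient bound in (P1) give $v\le4c_p$ on the polygon. Applying (P1) in each variable yields $|v(x^*+q^{-2}Tz)|\le Cp$ on the complex unit bidisc. Some point of $X_3$ corresponds to a point of this bidisc, so $0\le c\le Cp$. Cauchy's estimate now gives (F1).

Distances $p^{-4}$ become $O(p^{-2})$ in the coordinates $z$. Since $v\ge c$ on $X_3$, (F2) holds. Every point of $[0,1]^2$ is within $3/p$ of a point of $X_1$ whose coordinates are both at least $1/(2p)$. There, (5) gives $F\le V_\infty\le C\log p$, so (F3) holds.

Suppose that $K_{p,q}\ge a_+(2\log q+(\lambda-o(1))\ell)$ along a sequence, with $\lambda\ge\sqrt2$. By (5), $F\le-1$ at a point of $X_1$ whose coordinates are both $e^{-(\lambda-o(1))\ell}$. This is (F4). Proposition 6 forces $\lambda=\sqrt2$, which proves the upper bound in Theorem 2(c).

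If $a_-=a_+$, then Proposition 5 shows that this supposition does hold with $\lambda=\sqrt2$. An error $\nu(R)\le q^{-2}e^{-\mu'\ell}$ along a subsequence, with $\mu'>\sqrt2$, would give (F5) for $\sqrt2<\mu<\mu'$. Proposition 6 excludes this, which proves the lower bound in Theorem 3. ∎

**Remark 1.** The gain comes from the size of the constant in (2), so it is available without longer simulations. Replace $c_p$ in (2) and in the definition of the margin by a constant $c'\ge c_p$. The proof of Lemma 4 is unchanged with $c'/2$ in place of $c_p/2$. For $p=q$ and $c'=e^{bq}$ with $b$ small, the proof of Proposition 2 applies to $2-\frac12c'\psi_k(h)$ and gives a margin proportional to $q$. For analytic boundaries and exact data, the Hausdorff error then decays exponentially in the degree.

## VI. Examples

### A. Saturated Deadbeat Control

Let $x_{k+1}=2x_k+u_k$, where $u_k$ is the projection of $-2x_k$ onto the Euclidean unit ball. The region of attraction is the open unit ball, and $t(x_k)=\min\{1,2^kt(x)\}$. Hence
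$$V_\infty=\sum_{k\ge0}\max\{0,1-2^kt\}^2=\log_2(1/t)+O(1).$$
Theorem 2 gives $K_{p,q}=\log_2(pq^2)+O(1)$.

### B. Three Shapes with the Same Repulsion

Let $\gamma:\mathbb R^2\to\mathbb R$ be Lipschitz, positively homogeneous of degree one, and positive away from the origin, with $\gamma(1,0)=1$. Consider
$$x_{k+1}=\big(\max\{0,2\gamma(x_k)-1\},\,0\big).$$
Then $\mathcal R_\infty=\{\gamma<1\}$. On this set $1-\gamma\asymp t$, and $1-\gamma$ doubles at each step until the origin is reached. Again $V_\infty=\log_2(1/t)+O(1)$.

Take for $\gamma$ the gauge of the disc, of the square $(-1,1)^2$, or of the cross formed by $(-1,1)\times(-\frac12,\frac12)$ and its rotation by a right angle. The last two systems are ReLU networks. Up to constant factors, the set certified by (6) omits a boundary layer of depth $2^{-K_{p,q}}$, and Theorem 2 gives the following values.

| Region | Depth $2^{-K_{p,q}}$ |
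|---|---|
| disc | $\asymp p^{-1}q^{-2}$ |
| square | $q^{-2}\exp(-(1+o(1))\sqrt{2\log p})$ |
| cross | between $q^{-1}(\log p)^{-C}$ and $Cq^{-1}$ |

## VII. Conclusion

The estimator of [1] converges to the true region of attraction even when its regression does not converge. The horizon controls the range of the fitted polynomial, and the shape of the boundary decides how much accuracy that range provides. For planar convex polygons with uniform repulsion, we determined the error of the estimate, including the constant in the exponent. For analytic boundaries and reentrant corners, our converse bounds concern the margin, and particular estimates may be better than their certificate. We have not optimized the sample sizes, and the sharp law for polytopes in higher dimensions remains open.

## Appendix

**Lemma 5.** Let $Q$ be a positive definite quadratic form on $\mathbb R^2$ with $\det Q<\pi^2$. Then, for every $\xi\in\mathbb R^2$,
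$$\vartheta=\sum_{(i,j)\in\mathbb Z^2}(-1)^{ij}e^{-Q((i,j)-\xi)/2}>0 .$$

*Proof.* Complete the square to write
$$Q((i,j)-\xi)=\rho(i-\xi_1)^2+\sigma(j-\theta+\gamma i)^2,$$
with real $\theta,\gamma$ and $\rho\sigma=\det Q$. Let $\mathrm i$ denote the imaginary unit. Poisson summation in $j$ gives
$$\vartheta=\sqrt{\frac{2\pi}\sigma}\sum_{i,k}e^{-\rho(i-\xi_1)^2/2}\,e^{-2\pi^2(k-i/2)^2/\sigma}\,e^{-2\pi\mathrm i(k-i/2)(\theta-\gamma i)} .$$
Substitute $i=k+k'$ and define
$$\zeta_k=e^{-\rho(k-\xi_1/2)^2-\pi\mathrm i(\theta k-\gamma k^2)},\qquad \kappa=\frac{\pi^2-\rho\sigma}{2\sigma}>0 .$$
Then
$$\vartheta=\sqrt{\frac{2\pi}\sigma}\sum_{k,k'}\zeta_k\overline{\zeta_{k'}}\,e^{-\kappa(k-k')^2}
=\frac1{\sqrt{2\sigma\kappa}}\int_{\mathbb R}\Big|\sum_k\zeta_ke^{\mathrm iku}\Big|^2e^{-u^2/(4\kappa)}\,du>0 .\qquad∎$$

## References

[1] T. Cunis, "Probabilistic region-of-attraction estimation with scenario optimization and converse theorems," arXiv:2306.02832, 2023.

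[2] Şt. Balint, E. Kaslik, A. M. Balint, and A. Grigis, "Methods for determination and approximation of the domain of attraction in the case of autonomous discrete dynamical systems," *Adv. Difference Equ.*, 2006.

[3] B. K. Colbert and M. M. Peet, "Using trajectory measurements to estimate the region of attraction of nonlinear systems," *IEEE Conf. Decision and Control*, 2018.

[4] M. Jones and M. M. Peet, "Converse Lyapunov functions and converging inner approximations to maximal regions of attraction of nonlinear systems," arXiv:2103.12825, 2021.

[5] W. Tang, "Data-driven domain of attraction estimation via convergent Koopman-Zubov approximation," arXiv:2608.01018, 2026.

[6] M. Korda, "Computing controlled invariant sets from data using convex optimization," *SIAM J. Control Optim.*, vol. 58, 2020.

[7] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436, 2024.

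[8] R. Beigel, N. Reingold, and D. Spielman, "PP is closed under intersection," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[9] A. A. Sherstov, "The intersection of two halfspaces has high threshold degree," *SIAM J. Comput.*, vol. 42, 2013.

[10] A. R. Klivans and R. A. Servedio, "Learning intersections of halfspaces with a margin," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[11] M. Passare and H. Rullgård, "Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope," *Duke Math. J.*, vol. 121, 2004.

[12] G. Mikhalkin and H. Rullgård, "Amoebas of maximal area," *Int. Math. Res. Not.*, 2001; arXiv:math/0010087.

[13] R. Kenyon, A. Okounkov, and S. Sheffield, "Dimers and amoebae," *Ann. of Math.*, vol. 163, 2006.

[14] O. Savin, "The obstacle problem for Monge Ampere equation," *Calc. Var. Partial Differential Equations*, vol. 22, 2005.

[15] A. F. Timan, *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

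[16] D. R. Wilhelmsen, "A Markov inequality in several dimensions," *J. Approx. Theory*, vol. 11, 1974.

[17] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, 1973.

[18] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.*, vol. 159, 1993.

[19] C. E. Gutiérrez, *The Monge–Ampère Equation*. Birkhäuser, 2001.

[20] K. Mahler, "On some inequalities for polynomials in several variables," *J. London Math. Soc.*, vol. 37, 1962.

[21] R. S. Wenocur and R. M. Dudley, "Some special Vapnik–Chervonenkis classes," *Discrete Math.*, vol. 33, 1981.

[22] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.
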